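\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Approximately Optimal Centralized Control\\ in Multi-Hop Relay Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the forwarding and discarding of copies of one message in a delay tolerant network with independent Poisson contacts and an arbitrary matrix of contact rates. A central controller minimizes a weighted sum of expected delay, memory and energy, with no limit on hops or copies. This problem has exponentially many states. When the number of nodes, the rates and the costs are integers bounded by $n$, we compute a policy within a factor $O(n^\epsilon)$ of the optimum in time polynomial in $n$, for every fixed $\epsilon>0$, and within a polylogarithmic factor in quasi-polynomial time. The method replaces the optimal policy by one whose expected dynamics are linear. We also show that, when energy costs may depend on the direction of transmission, a polylogarithmic ratio in polynomial time would imply one for the directed Steiner tree problem.
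\end{abstract}

\section{Introduction}

In a Delay Tolerant Network (DTN), a message reaches its destination by being stored at mobile nodes and copied when they meet. Each copy improves the chance of an early delivery, but takes energy to create and memory to keep. Epidemic routing \cite{VB} creates every possible copy. Two-hop routing \cite{GT,GNK} lets only the source recruit relays. The general question is which nodes should receive a copy and when they should drop it.

Altman, Ba\c{s}ar and De Pellegrini \cite{ABP} posed this as a dynamic control problem with several classes of nodes and with costs for delay, memory and energy. They restricted it to two-hop routing, where the expected numbers of copies satisfy linear equations. They also pointed out a weakness of working with expectations: constraints that hold on average can fail on individual sample paths.

Our objective is to remove the two-hop restriction and keep the linearity. With heterogeneous contact rates there may be no two-hop route at all. Good routes can be long, and can alternate between stretches where one copy suffices and stretches where many must wait in parallel. The state is then the set of nodes that hold a copy, so dynamic programming for $N$ nodes has about $2^N$ states. Neither of the obvious rules is a substitute. Even with equal rates, single-copy forwarding and epidemic routing each lose a factor $\Omega(N/\log N)$ for suitable costs.

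Earlier optimal policies rely on additional structure. Threshold policies for monotone forwarding in a fluid model are derived in \cite{ABD}, and energy-dependent thresholds in a mean-field regime in \cite{EKS}. The work in \cite{SAKS} finds the exact closed-loop control for a finite network with identical contact rates. For heterogeneous rates, \cite{CLF} treats single-copy forwarding, and \cite{BCG} gives approximation algorithms for multi-class two-hop routing. For arbitrary rates, hops and numbers of copies, we know of no earlier subexponential algorithm with ratio $N^{1-\Omega(1)}$.

We borrow several tools. Height reduction of trees comes from the directed Steiner tree problem \cite{Zel,CCC}. Linear programs with constraints conditioned on ancestors appear in \cite{GKR,Rot}. Random initial delays come from packet scheduling \cite{LMR}, and restarting from a successful particle is the idea of \cite{AV}.

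These tools do not suffice on their own. Height reduction duplicates paths, which are simple objects in a deterministic graph. In a DTN, moving one copy quickly is itself an instance of the whole control problem. The losses from duplication then multiply at each level of nesting. Our main step is a decomposition of the optimal policy in which a single slowdown pays for the duplication at all levels together. The result is a linear program whose constraints on averages also control the sample paths.

Section~\ref{sec:model} gives the model. Section~\ref{sec:control} states the main theorem and introduces our class of policies, which Section~\ref{sec:solution} optimizes and implements. Section~\ref{sec:tree} compares this class with the optimum. Section~\ref{sec:hard} gives the hardness result and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{The Model}\label{sec:model}

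There are $N$ nodes, including a source $s$ and a destination $d\ne s$. Nodes $u$ and $v$ meet at the points of a Poisson process of rate $\lambda_{uv}=\lambda_{vu}\ge0$, independently for different pairs. This is the contact model of \cite{ABP}, with any number of classes. We assume that $s$ and $d$ are joined by a path of positive rates.

Let $S(t)$ be the set of nodes holding a copy, with $S(0)=\{s\}$. When $u\in S$ meets $v\notin S$, the message may be copied to $v$ at energy cost $e_{uv}\ge0$. A copy may be discarded at any time. The process stops at the time $T_d$ at which $d$ receives a copy.

A \emph{policy} makes these decisions centrally. It may randomize, and it may use the entire past, including all contacts.

Throughout, the rates and the cost coefficients are integers in $[0,n]$, and $2\le N\le n$. We put
\[
\Lambda=n^3,\qquad p_{uv}=\lambda_{uv}/\Lambda ,
\]
so that $\Lambda$ exceeds the total contact rate.

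\section{Controlling the copies}\label{sec:control}

\noindent{\bf The cost.} We use the three performance measures of \cite{ABP}: delay, memory and energy. We combine them linearly. For $c_1\ge1$ and $c_2\ge0$, let
\[
J=\E\Big[c_1T_d+c_2\int_0^{T_d}|S(t)|\,dt+\mathcal E\Big],
\]
where $\mathcal E$ is the total energy spent. Let $J^*$ be the infimum of $J$ over all policies. Delivery needs at least one contact, and it can be achieved by passing one copy along a path. Hence
\begin{equation}\label{eq:range}
(c_1+c_2)/\Lambda\le J^*\le 3n^2 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every instance as above and every integer $1\le h\le\log_2n$, one can compute in time $n^{O(h^2)}$ a randomized policy with
\[
J\le C\,n^{30/h}(\log_2 n)^{C}J^*,\qquad \E[\mathcal E]\le C(\log_2 n)J^* .
\]
\end{theorem}

A large constant $h$ gives ratio $O(n^\epsilon)$ in polynomial time. The choice $h=\lfloor\log_2n\rfloor$ gives a polylogarithmic ratio in time $n^{O(\log^2n)}$. The theorem also handles separate budgets.

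\begin{corollary}
Let $\tau,M,E\le n$ be given positive integers. Suppose some policy delivers by time $\tau$ with probability at least $1/2$, using expected memory at most $M$ and expected energy at most $E$ up to that time. Then one can compute in time $n^{O(h^2)}$ a policy with expected delay at most $\alpha\tau$, expected memory at most $\alpha(M+\tau)$ and expected energy $O(E\log n)$, where $\alpha=n^{O(1/h)}(\log n)^{O(1)}$.
\end{corollary}

To see this, keep a copy at the source and restart the given policy every $\tau$ time units. Take $c_1=(M+\tau)E$ and $c_2=\tau E$, and multiply the energy costs by $\tau(M+\tau)$. Then $J^*\le6\tau(M+\tau)E$, and Theorem~\ref{thm:main} applies with $2n^3$ in place of $n$.

\smallskip
\noindent{\bf Parameters.} We fix $h$ and set
\begin{align*}
L&=\lceil\log_2(200n^6)\rceil, & \sigma&=\lceil2^{L/h}\rceil,\\
\eta&=1/(4h^2), & \nu&=(8h^2+2)L,\\
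r&=\nu(h+1), & \theta&=1/(128\nu^2rLh\sigma^2),\\
\beta&=48\nu L/\theta, & B&=2Lr(1/\theta+16\sigma h\beta)/\eta,
\end{align*}
and $H=h(h+2)$. Thus $\sigma=O(n^{6/h})$ and, up to powers of $\log n$, $\beta$ is of order $\sigma^2$ and $B$ is of order $\sigma^3$.

\smallskip
\noindent{\bf Plans.} We first work in an auxiliary system with discrete slots. It contains \emph{tokens}, each located at a node and equipped with private memory and random bits. Several tokens may share a node. A \emph{plan of depth $j$} makes a token perform a sequence of steps. Between steps the token may vanish. At node $v$, a step is one of the following.
\begin{enumerate}
\item {\bf Wait.} The token stays at $v$ for one slot.
\item {\bf Probe.} In one slot, and independently of everything else, the token is offered node $u$ with probability $p_{vu}$, and no node with the remaining probability. It either moves to the offered node, at energy cost $e_{vu}$, or vanishes.
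\item {\bf Spray} (only if $j\ge1$). The token chooses a later end time. It is replaced by a Poisson number of independent tokens at $v$, which follow a plan of depth $j-1$ until that time. Those still present then are the \emph{survivors}. At most one survivor is \emph{returned} and continues the original plan. The others vanish.
\end{enumerate}
A spray is either \emph{weak} or \emph{strong}. Its parameters $(c,\gamma)$ are, respectively,
\[
\Big(\frac1{h+1},\ 1-\frac1{2h+2}\Big)\quad\text{and}\quad\Big(L,\ \frac{1-2^{-L}}{L}\Big).
\]
Conditionally on the past at its start, every spray must have, in expectation,
\begin{itemize}
\item at most $B$ initial tokens and at most $c$ survivors;
\item at most $B$ probes at each node in each slot, counting those made inside nested sprays.
\end{itemize}

Let $a\le c$ be the mean number of survivors. We pick one survivor uniformly and return it with probability $\gamma a/(1-e^{-a})$. This is at most one because $\gamma\le(1-e^{-c})/c$. The survivors form a Poisson process, so for every token state $\zeta$,
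\begin{equation}\label{eq:select}
\Pr(\zeta\text{ is returned})=\gamma\,\E[\text{number of survivors in state }\zeta].
\end{equation}
This identity makes the expected dynamics linear. Finally, a \emph{token-slot} is a wait or a probe by any token.

\section{Solution to the Control Problem}\label{sec:solution}

Let $T$ be a power of two with $2\le T\le12n^5$, and put $J_T=T(c_1+c_2)/(2\Lambda)$. Consider a plan of depth $H$ that starts at $s$ and runs for $2T$ slots. We call it \emph{$T$-good} if
\begin{itemize}
\item it ends at $d$ with probability at least $1/16$;
\item $c_2/\Lambda$ times its expected number of token-slots is at most $(\beta+4)J_T$;
\item its expected energy is at most $4LJ_T$.
\end{itemize}

\begin{proposition}\label{prop:exist}
If $J_T\ge J^*$, there is a $T$-good plan.
\end{proposition}

\begin{proposition}\label{prop:lp}
In time $n^{O(h^2)}$ one can find a $T$-good plan or decide that there is none.
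\end{proposition}

\begin{proposition}\label{prop:run}
A $T$-good plan yields a policy for the network with $J=O(B\beta HL)J_T$ and $\E[\mathcal E]\le128LJ_T$.
\end{proposition}

These propositions imply Theorem~\ref{thm:main}. By (\ref{eq:range}), the least power of two $T\ge2$ with $J_T\ge J^*$ satisfies $J_T\le2J^*$ and $T\le12n^5$. We therefore take the least $T$ that has a $T$-good plan and apply Prop.~\ref{prop:run}. The ratio is $O(B\beta HL)=O(\sigma^5)(\log n)^{O(1)}$.

Prop.~\ref{prop:exist} is the subject of Section~\ref{sec:tree}, and Prop.~\ref{prop:run} is proved in the Appendix. We now prove Prop.~\ref{prop:lp}.

\subsection*{The linear dynamics}

The \emph{context} $\kappa$ of a token is the list of sprays that enclose it. Each spray is recorded by its node, start time, end time and kind. The empty context starts at $(s,0)$ and ends at time $2T$. There are $n^{O(H)}$ contexts, and they play the role of classes.

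We use the following nonnegative variables, all of which stand for expected counts.
\begin{itemize}
\item $A^\kappa$ counts executions of the last spray of $\kappa$, $I^\kappa$ their initial tokens, and $O^\kappa_v$ their survivors at $v$. For the empty context, $I^\emptyset=1$ and $O^\emptyset_v$ is the probability of ending at $v$.
\item $W^\kappa_v(t)$, $Q^\kappa_v(t)$ and $F^\kappa_{vu}(t)$ count the waits, probes and moves in context $\kappa$ during the slot that starts at time $t$. They are zero outside the time interval of $\kappa$.
\end{itemize}
Let $\kappa'$ range over the extensions of $\kappa$ by one spray within its interval. The expected number of tokens available at $(v,t)$ is
\begin{align*}
X^\kappa_v(t)={}&W^\kappa_v(t-1)+\sum_uF^\kappa_{uv}(t-1)\\
&+\sum_{\kappa'\text{ ending at }t}\gamma(\kappa')O^{\kappa'}_v+I^\kappa\mathbf 1_{\{\kappa\text{ starts at }(v,t)\}} .
\end{align*}
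Before the end time of $\kappa$ we require
\begin{gather*}
W^\kappa_v(t)+Q^\kappa_v(t)+\sum_{\kappa'\text{ starting at }(v,t)}A^{\kappa'}\le X^\kappa_v(t),\\
F^\kappa_{vu}(t)\le p_{vu}Q^\kappa_v(t).
\end{gather*}
At its end time $t$ we require $O^\kappa_v\le X^\kappa_v(t)$. For $\kappa\ne\emptyset$ we also require
\begin{equation}\label{eq:cond}
\begin{gathered}
I^\kappa\le BA^\kappa,\qquad\sum_vO^\kappa_v\le c(\kappa)A^\kappa,\\
\sum_{\kappa''}Q^{\kappa''}_v(t)\le BA^\kappa\quad\text{for all }v,t,
\end{gathered}
\end{equation}
where $\kappa''$ ranges over $\kappa$ and all its extensions. The three conditions for being $T$-good are linear in these variables, and we add them.

The expected counts of any $T$-good plan satisfy this program. Indeed, the formula for $X$ follows from (\ref{eq:select}), and (\ref{eq:cond}) follows by summing the requirements on a spray over its executions.

Conversely, take a feasible solution. A token in context $\kappa$ at $(v,t)$ chooses each action with probability equal to the corresponding variable divided by $X^\kappa_v(t)$, and otherwise vanishes. It accepts an offer of $u$ with probability $F^\kappa_{vu}(t)/(p_{vu}Q^\kappa_v(t))$. A spray $\kappa$ starts with $I^\kappa/A^\kappa$ tokens on average. If $A^\kappa=0$, all variables of $\kappa$ and of its extensions vanish.

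Use induction from the longest contexts to the shortest, and on time within a context. By (\ref{eq:select}), the expected counts in one execution of $\kappa$ are the variables divided by $A^\kappa$. Hence (\ref{eq:cond}) gives the requirements on sprays, and the plan is $T$-good. The program has rational coefficients and size $n^{O(h^2)}$, which proves Prop.~\ref{prop:lp}.

\begin{remark}
Tokens at the same node must share its contacts. A bound on the unconditional mean number of probes would not control this sharing, since a rare event could put very many tokens at one node. This is the kind of gap between averages and samples noted in \cite{ABP}. The constraints (\ref{eq:cond}) bound the mean given each enclosing spray. In the proof of Prop.~\ref{prop:run} this gives an exponential tail.
\end{remark}

\section{From an Optimal Policy to a Plan}\label{sec:tree}

\subsection{The tree of copies}

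Add null events to the contacts so that events occur at rate $\Lambda$. Consider the discrete problem in which every step consists of three actions:
\begin{enumerate}
\item pay $(c_1+c_2|S|)/\Lambda$;
\item draw the pair $\{u,v\}$ with probability $p_{uv}$, or else the null outcome;
\item copy and discard, keeping at least one copy.
\end{enumerate}
Observe a policy of finite cost just before each event. By the compensation formula for Poisson processes, this gives a randomized discrete policy with the same expected cost. The discrete problem is a finite stochastic shortest path problem with positive step costs and a reachable target. It therefore has an optimal deterministic policy \cite{BT}, whose cost is at most $J^*$.

Fix this policy and suppose $J_T\ge J^*$. Its expected number of steps is at most $T/2$, so it delivers within $T$ steps with probability at least $1/2$.

We unfold its first $T$ steps into a finite tree, which is used only in the analysis. A vertex is a pair $y=(\omega,v)$. Here $\omega$ is a possible sequence of $t(y)\le T$ outcomes, and $v$ is a node that keeps a copy after $\omega$. If $\omega$ ends with delivery, its only vertex is $(\omega,d)$. This vertex is a leaf, called a \emph{goal}.

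The parent of a vertex is the copy, one step earlier, from which it comes. A vertex is a \emph{stay child} if it is at the same node as its parent, and a \emph{move child} otherwise. Let $p(y)$ be the probability of the last outcome of $y$. We write $y\succeq x$ if $y$ is $x$ or a descendant of $x$, and let $P(y|x)$ be the product of the $p$'s along the path from $x$ to $y$, excluding $x$. For a set $Y$ of such vertices, its \emph{size} is
\[
|Y|_x=\sum_{y\in Y}P(y|x).
\]
The tree has the following properties.
\begin{itemize}
\item[(T1)] The $p$'s of the stay children of a vertex sum to at most $1$, and so do those of its move children. The move children of a vertex at $v$ are at distinct nodes $u$ and have $p=p_{vu}$.
\item[(T2)] The descendants of $x$ at a given node and a given time have size at most $1$.
\item[(T3)] The goals below any $x$ have size at most $1$. At the root $x_0$ they have size at least $1/2$.
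\item[(T4)] The size of the set of non-leaves, multiplied by $c_2/\Lambda$, is at most $J^*$. So is $\sum_zP(z|x_0)e(z)$, where $z$ ranges over move children and $e(z)$ is the energy of the move.
\end{itemize}
The upper bounds in (T2) and (T3) hold because the vertices concerned represent disjoint events.

\subsection{Serving a demand}

A \emph{demand at $x$} is a function $w\ge0$ on $\{z:z\succeq x\}$ such that
\[
m(y):=\sum_{z\succeq y}P(z|y)w(z)\le1\quad\text{for all }y\succeq x .
\]
Its \emph{body} $Y$ is the set of $y\succeq x$ that have a strict descendant in the support of $w$. In the next statement, each token carries a vertex as a label and is located at the node of that vertex.

\begin{proposition}\label{prop:key}
Let $0\le k\le h$ and $s_k=((1+\eta)(1+h\eta))^k\le2$. For every demand $w$ at $x$ there is a plan of depth $k(h+2)$ that starts at $x$, vanishes or halts at a vertex, and has the following properties.
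\begin{itemize}
\item[(a)] It halts at $z$ with probability at most $P(z|x)w(z)/4$. The sum over $z$ of the differences, called the \emph{shortfall}, is at most $\sigma^{-k}|Y|_x$.
\item[(b)] If it halts at $z$, it does so within $s_k(t(z)-t(x))$ slots. No step extends beyond the largest of these bounds over the support of $w$.
\item[(c)] Probes are made only at vertices of $Y$. The expected number of probes at $y$ is at most $\beta P(y|x)$. The expected number of moves into $z$ is at most $4LP(z|x)$, and each comes from the parent of $z$. The expected number of token-slots is at most $\beta|Y|_x$.
\end{itemize}
\end{proposition}

We call this a plan of \emph{order} $k$. The proof is in the Appendix.

To deduce Prop.~\ref{prop:exist}, take $k=h$ and $x=x_0$, and let $w$ be the indicator of the goals. This is a demand by (T3). By (T2), $|Y|_{x_0}\le NT\le\sigma^h/16$. The plan therefore reaches $d$ with probability at least $1/8-1/16$, within $2T$ slots. Let it then wait until time $2T$. Since $2Tc_2/\Lambda\le4J_T$, properties (c) and (T4) show that the plan is $T$-good.

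\begin{remark}
The proof gathers targets into groups, and closes a group as soon as the optimal policy would reach about $\theta$ of its members in expectation. Extra probes on the last hop make up for this small number. The routes that lead to the last hop are then needed only about $\theta$ times as often as in the optimal policy. This saving exceeds the duplication caused by height reduction, so the nested costs form a convergent series.
\end{remark}

\section{Limits on the Approximation Ratio}\label{sec:hard}

The directed Steiner tree problem asks for a cheapest set of arcs connecting a root to given terminals in a digraph with $q$ vertices. It can be approximated within $O(q^\epsilon)$ in polynomial time, and within a polylogarithmic factor in quasi-polynomial time \cite{CCC}. To our knowledge, no polylogarithmic ratio in polynomial time is known. Theorem~\ref{thm:main} has the same form, and the next result explains why.

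\begin{proposition}\label{prop:hard}
Suppose an algorithm achieves ratio $\alpha(n)\le\sqrt n$ on all instances of Section~\ref{sec:model}, including those with $e_{uv}\ne e_{vu}$. Suppose that it runs, and that its policy can be simulated, in polynomial time. Then directed Steiner tree has a randomized polynomial-time algorithm with ratio $O(\alpha(n)^2\log q)$, for some $n=q^{O(1)}$. The same holds for quasi-polynomial time.
\end{proposition}

The proof is in the Appendix. Halperin and Krauthgamer \cite{HK} show that approximating directed Steiner tree within $\log^{2-\epsilon}q$ is NP-hard under randomized quasi-polynomial reductions. Hence no such algorithm has ratio $\log^{1/2-\epsilon}n$, for any fixed $\epsilon>0$, unless NP has randomized quasi-polynomial algorithms. Under that assumption, the polylogarithmic ratio in Theorem~\ref{thm:main} is best possible up to its exponent.

\section{Conclusion}\label{sec:concl}

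We have shown that linear expected dynamics can be used to control multi-hop forwarding with arbitrary Poisson contact rates. For polynomially bounded data, they give a ratio $O(n^\epsilon)$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time, relative to the best fully informed policy.

The result concerns what can be computed. Its exponents are large, and we have not tried to optimize them. Our policy is centralized, like the optimum with which it is compared, since the survivors of a spray must learn which of them is returned. We have not treated a hard limit on the number of simultaneous copies, or data that span an exponential range. The correct exponent of the logarithm also remains open.

\section*{Appendix}

\subsection*{Proof of Prop.~\ref{prop:run}}

\emph{Congestion.} Fix a node and a slot, and let $Z$ be the number of probes made there. Put $\xi=1/(3B(H+1))$ and $a_j=(1+2\xi B)^{j+1}$, so that $a_j<2$ for $j\le H$. We claim that every plan of depth $j\le H$ satisfies
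\begin{equation}\label{eq:mgf}
\E e^{\xi Z}-1\le a_j\,\xi\,\E Z .
\end{equation}
At most one step of the plan covers the given slot. Condition on the past at the start of that step. For a wait or a probe we have $Z\le1$, and (\ref{eq:mgf}) follows from $e^u-1\le u(1+u)$ on $[0,1]$. For a spray, the compound Poisson formula and induction give
\[
\ln\E e^{\xi Z}\le a_{j-1}\xi\,\E Z\le2\xi B\le1 ,
\]
and the same inequality gives (\ref{eq:mgf}). Averaging over the past proves the claim.

For the whole plan, $\E Z\le B$, so $\E e^{\xi Z}\le2$. Let $B'=\lceil\xi^{-1}\ln(128NT)\rceil=O(BHL)$. There are $2NT$ pairs of a node and a slot. With probability at least $31/32$, none of them has more than $B'$ probes.

\emph{Implementation.} Give each contact a direction by a fair coin. The directed contacts are independent Poisson processes of rates $\lambda_{vu}/2$. Realize a slot as $B'$ intervals of length $4/\Lambda$, and assign distinct intervals to the probes at each node.

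The mean number of contacts directed out of $v$ in one interval is at most $1$. The first such contact therefore goes to $u$ with probability at least $2p_{vu}(1-e^{-1})\ge p_{vu}$. After thinning, the probes receive independent offers with exactly the required law.

A node keeps a copy while it has a token, and the source always keeps one. Abort if some node has more than $B'$ probes in a slot. After an abort or a failure, start a new round.

Each round delivers with probability at least $1/16-1/32=1/32$. Its duration and the copy at the source cost at most $16B'J_T$. Its tokens have expected memory cost at most $4B'(\beta+4)J_T$ and expected energy at most $4LJ_T$. The rounds are independent and identically distributed. By Wald's identity, the total expected costs are at most $32$ times these bounds. \hfill$\blacksquare$

\subsection*{Proof of Prop.~\ref{prop:key}}

For $k=0$, halt at $x$ with probability $w(x)/4$ and vanish otherwise. The shortfall is zero if $Y$ is empty, and at most $1\le|Y|_x$ otherwise. We now assume the result for some $k<h$ and construct a plan of order $k+1$.

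\smallskip
\emph{Step 1: time windows.} A dyadic interval is a set $\{a2^b,\dots,(a+1)2^b-1\}$ with integers $a,b\ge0$. Call a dyadic interval $I\subset(t,\infty)$ \emph{short for $t$} if $|I|=1$ or $|I|\le\eta(\min I-t)$. The maximal short intervals are the \emph{windows of $t$}. They partition the times after $t$, and $\{t+1\}$ is one of them. Each window of $t$ is contained in a window of any earlier time.

The dyadic parent of a window of length $2^b$ is not short. Such a window therefore starts before $t+2^{b+1}/\eta+2^b$. So there are at most $2/\eta+2$ windows of each length, and at most $\nu$ windows of $t$ meet $[1,T]$.

\smallskip
\emph{Step 2: groups.} We process the subtree of $x$ from the leaves up, assigning a value $g(y)\in[0,1]$ to each vertex. When we reach $y$, call a strict descendant $z$ \emph{pending} if $g(z)>0$ and $z$ is not yet in a group.

Sort the pending vertices into classes by two features: the index $i\ge0$ with $2^{-i-1}<g(z)\le2^{-i}$, and the window of $t(y)$ that contains $t(z)$. The \emph{mass} of a class is $\sum_zP(z|y)g(z)$. A class becomes a \emph{group} with root $y$ if its mass is at least $\theta2^{-i}$, or if $y=x$. Then set $g(y)$ equal to $w(y)$ plus the masses of the groups rooted at $y$.

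By induction, $m(y)$ equals $g(y)$ plus the masses of the classes left pending. Hence $g(y)\le m(y)\le1$ and $g(x)=m(x)$. Every $z\ne x$ with $g(z)>0$ belongs to exactly one group.

For a group $A$ with root $x_A$ and index $i$, define
\begin{gather*}
\mu_A=\max\{\text{mass of }A,\ \theta2^{-i}\},\qquad f(z)=g(z)/\mu_A,\\
\delta_A=\max_{z\in A}\,(t(z)-t(x_A)).
\end{gather*}
Let $Y_A\subset Y$ be the set of $y\succeq x_A$ with a strict descendant in $A$. We need three facts.
\begin{itemize}
\item[(G1)] For $z\in A$, we have $f(z)\le1/\theta$ and $\delta_A\le(1+\eta)(t(z)-t(x_A))$.
\item[(G2)] The sum $\sum_{z\in A,\,z\succ y}P(z|y)f(z)$ is at most $\nu$ for $y\in Y_A$, and at most $1$ for $y=x_A$.
\item[(G3)] For every $y$, we have $\sum_{A:\,y\in Y_A}\mu_A\le4\nu$. The same sum over the groups with $Y_A\ne\{x_A\}$ is at most $4\nu^2\theta$.
\end{itemize}

Fact (G1) and the case $y=x_A$ of (G2) follow from the definitions. If $y\ne x_A$, the members of $A$ strictly below $y$ were left pending at $y$. They lay in at most $\nu$ classes, each of mass less than $\theta2^{-i}\le\mu_A$. This proves (G2).

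For (G3), note that windows only merge as we move up the tree. Each class at $y$ therefore ends up inside a single group. So $y$ lies in $Y_A$ for at most $\nu$ groups of each index $i$.

If the window of $A$ is $\{t(x_A)+1\}$, then $Y_A=\{x_A\}$, and $\mu_A\le2\cdot2^{-i}$ by (T1). Otherwise no member of $A$ is a child of $x_A$. The members below each child then have mass at most $\nu\theta2^{-i}$ at that child, so (T1) gives $\mu_A\le2\nu\theta2^{-i}\le2\cdot2^{-i}$. Summing over $i$ proves (G3).

\smallskip
\emph{Step 3: parts.} Fix a group $A$. We divide $Y_A$ into nested connected sets, called \emph{parts}, and write $x_U$ for the root of a part $U$. The only part of level $h$ is $Y_A$.

A part $U$ of level $j\ge1$ is divided from the leaves up. At $y$, take $y$ together with its descendants in $U$ that have not yet been removed. Remove this set as a \emph{subpart}, of level $j-1$, if its size at $y$ is at least $\sigma^{j-1}$ or if $y=x_U$. Parts of level $0$ are single vertices.

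For a part $U$ of level $j$ and any $y\in U$,
\[
|\{y'\in U:y'\succeq y\}|_y\le3\sigma^j .
\]
For $j=h$ this follows from (T2) and $NT\le\sigma^h$. For $j<h$, the size is less than $\sigma^j$ at every vertex other than the root, and at most $1+2\sigma^j$ at the root by (T1).

Every subpart of $U$ has size at least $\sigma^{j-1}$, except possibly the one rooted at $x_U$. So the roots of subparts at or below any $y$ have size at most $3\sigma+1\le4\sigma$. It follows that the function $w_U$, equal to $1/(4\sigma)$ on these roots and zero elsewhere, is a demand at $x_U$. Its body $Y_U$ is contained in $U$, and is empty if $U$ is a single vertex.

\smallskip
\emph{Step 4: the sprays of a group.} We define one weak spray for each part and one strong spray for $A$. All of them end $D_A=\lfloor(s_k+h\eta)\delta_A\rfloor$ slots after the strong spray starts. Numbers of tokens below are Poisson means, and $\gamma$ is the parameter of a weak spray. Note that $\gamma^{h+1}\ge1/2$.
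\begin{itemize}
\item The spray of a level-$0$ part $\{y\}$ launches $1/(r\theta)$ tokens that probe. They accept the node of a move child $z\in A$ with probability $\theta f(z)$ and take the label $z$. For each stay child $z\in A$, the spray also launches $p(z)f(z)/r$ tokens that wait one slot and take the label $z$. Tokens that reach a child wait there until the end.
\item The spray of a part $U$ of positive level launches $16\sigma$ tokens. Each first waits for a number of slots that is uniform on $\{0,\dots,R_U-1\}$, where
\[
R_U=\lceil\eta\min\{|U|_{x_U},\delta_A\}\rceil .
\]
It then follows the order-$k$ plan for $w_U$. If that plan halts at the root of a subpart, the token executes the spray of that subpart.
\item The strong spray launches $Lr/\gamma^{h+1}\le2Lr$ tokens, each of which executes the spray of the level-$h$ part.
\end{itemize}

Call a probability or expectation \emph{nominal} if it is computed as though the order-$k$ plans had no shortfall. By (\ref{eq:select}), actual values are at most nominal ones.

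Nominally, one execution of the spray of $U$ executes the spray of a subpart $U'$ on average $P(x_{U'}|x_U)$ times. Let $U$ have level $j$, and let $z\in A$ have its parent in $U$. By induction on $j$, the spray of $U$ has nominally $\gamma^jP(z|x_U)f(z)/r$ survivors at $z$, and returns $z$ with $\gamma$ times that probability. By (G2) its mean number of survivors is at most $\nu/r=1/(h+1)$, as required. The strong spray has at most $L$ survivors on average. It returns $z$ with nominal probability
\begin{equation}\label{eq:group}
(1-2^{-L})\,P(z|x_A)\,g(z)/\mu_A .
\end{equation}

We next check the timing. Along a line of descent, the initial waits take at most $h\eta\delta_A$ slots. The order-$k$ plans take at most $s_k(\delta_A-1)$ slots in total, and the last hop takes one. Everything thus fits within $D_A$ slots. By (G1),
\begin{equation}\label{eq:time}
D_A\le s_{k+1}(t(z)-t(x_A))\quad\text{for all }z\in A .
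\end{equation}

It remains to check the bound on probes. Put $b=1/\theta+16\sigma h\beta$. One execution of the spray of $U$ makes on average at most $bP(y|x_U)$ probes at each $y\in U$, and none elsewhere. The vertices of $Y_A$ occupy $\delta_A$ distinct times. By (T2), the expected total number of probes at any one node is therefore at most $b\min\{|U|_{x_U},\delta_A\}$.

For a part of positive level, the initial wait of a token shifts all the probes that descend from it by an independent uniform amount. So the expected number at one node in one slot is at most $b/\eta$. This bound also holds at level $0$. For the strong spray it becomes $2Lrb/\eta=B$. Each spray also has at most $B$ initial tokens on average, so all requirements hold. The depth is at most $(k+1)(h+2)$.

\smallskip
\emph{Step 5: the plan.} At $x$, halt with probability $w(x)/2$, or execute the strong spray of a group $A$ rooted at $x$ with probability $\mu_A/2$. These probabilities sum to at most $(1+2\nu\theta)/2\le1$. Vanish with the remaining probability.

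When a spray returns $y$, halt with probability $w(y)/g(y)$. Otherwise execute the strong spray of a group $A$ rooted at $y$, choosing $A$ with probability $\mu_A/g(y)$. These probabilities sum to one, since for $y\ne x$ each $\mu_A$ is the mass of $A$.

Each $z$ is reached through a unique chain of $j(z)\le T$ groups. By (\ref{eq:group}) and induction along this chain, the plan visits $z\ne x$ with nominal probability
\[
\tfrac12(1-2^{-L})^{j(z)}P(z|x)g(z).
\]
In particular, it executes $A$ with probability at most $\mu_AP(x_A|x)$.

Since $(1-2^{-L})^T\ge1/2$, the nominal probability of halting at $z$ is at least $P(z|x)w(z)/4$. We let the token vanish with a suitable probability just before halting, so that equality holds. Property (b) follows from (\ref{eq:time}).

\smallskip
\emph{Step 6: costs.} Let $N_U$ be the nominal expected number of order-$k$ plans launched for a part $U$ of a group $A$, over the whole plan. Then $N_U\le32\sigma Lr\,\mu_AP(x_U|x)$. Each vertex of $Y_A$ lies in $h$ parts of positive level, and $Y_U$ is empty when $Y_A=\{x_A\}$. By (G3) and the choice of $\theta$,
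\begin{equation}\label{eq:contract}
\begin{split}
\sum_{U:\,y\in Y_U}N_U\,P(y|x_U)&\le32\sigma Lrh\cdot4\nu^2\theta\,P(y|x)\\
&=P(y|x)/\sigma ,
\end{split}
\end{equation}
where the sum is over the parts of all groups. Since $\sigma\ge2$, the order-$k$ plans use at most half of each allowance in (c). We bound the remaining contributions.

By (G3), the level-$0$ sprays make on average at most $4\nu(2L/\theta)P(y|x)\le\beta P(y|x)/2$ probes at $y$. A vertex $z$ belongs to at most one group $A$. So these sprays make on average at most $2L\mu_Af(z)P(z|x)\le2LP(z|x)$ moves into $z$.

Now consider the token-slots in one execution of the strong spray of $A$. The first slots of the level-$0$ sprays contribute at most $(4L/\theta)|Y_A|_{x_A}$. The initial waits contribute at most $32\sigma Lrh\,|Y_A|_{x_A}$. On average, at most $2LP(z|x_A)f(z)$ tokens wait at $z$ until the end, each for at most $2(t(z)-t(x_A))$ slots. Moreover,
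\begin{multline*}
\sum_{z\in A}P(z|x_A)f(z)\,(t(z)-t(x_A))\\
=\sum_{y\in Y_A}P(y|x_A)\sum_{z\in A,\,z\succ y}P(z|y)f(z)\le\nu|Y_A|_{x_A}
\end{multline*}
by (G2). The three contributions sum to at most $(6L/\theta)|Y_A|_{x_A}$. By (G3), their total over all groups is at most $(24\nu L/\theta)|Y|_x=\beta|Y|_x/2$. This proves (c).

\smallskip
\emph{Step 7: shortfall.} For a subpart $U'$ of $U$, let $\rho(U')\le1$ be the ratio of the actual to the nominal probability that the order-$k$ plan for $w_U$ halts at $x_{U'}$.

Halting at $z$ uses a unique chain of groups and, within each group, a unique chain of parts. By (\ref{eq:select}), its actual probability is its nominal probability times the product of the corresponding ratios. We have $1-\prod\rho\le\sum(1-\rho)$.

The nominal probability of halting through a chain that uses $U'$ is at most the nominal mean number of executions of the spray of $U'$. This mean is $N_U$ times the nominal probability that the plan for $w_U$ halts at $x_{U'}$. The shortfall is therefore at most the sum over $U$ of $N_U$ times the shortfall of the plan for $w_U$. By induction and (\ref{eq:contract}), it is at most
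\[
\sum_UN_U\,\sigma^{-k}|Y_U|_{x_U}\le\sigma^{-k-1}|Y|_x .
\]
This proves (a) and completes the induction. \hfill$\blacksquare$

\subsection*{Proof of Prop.~\ref{prop:hard}}

By guessing the optimum and rounding, at the loss of a constant factor, we may assume that the arc costs are polynomially bounded positive integers. We may also assume that we know an integer $C_0$ between the optimum and twice the optimum. Choose $n=q^{O(1)}$ larger than $(25C_0)^2$, $qC_0$, $q^2$ and all the arc costs. Write $\alpha=\alpha(n)$.

Suppose $k$ terminals remain to be connected. Take the root as the source and add a destination $d$. Vertices joined by an arc meet at rate $kq$. The remaining terminals meet $d$ at rate $1$, and all other rates are zero. The energy cost is the arc cost along an arc, zero into $d$, and $n>24\alpha C_0$ otherwise. Put $c_1=kC_0$ and $c_2=0$.

Copying along an optimal tree takes expected time at most $1/k$, and so does the subsequent wait for $d$. Hence $J^*\le3C_0$, and the computed policy costs at most $3\alpha C_0$. By Markov's inequality, with probability at least $3/4$ it delivers by time $24\alpha/k$ and spends energy at most $24\alpha C_0$.

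While at most $k/(96\alpha)$ of the remaining terminals have ever held a copy, the delivery rate is at most $k/(96\alpha)$. The probability of delivery in that situation before time $24\alpha/k$ is thus at most $1/4$. So, with probability at least $1/2$, a simulation up to this time produces arcs of total cost at most $24\alpha C_0$ that connect more than $k/(96\alpha)$ of these terminals to the root.

Repeat the simulation until this happens, remove the connected terminals, and continue. After $O(\alpha\log q)$ successful repetitions no terminal remains. The total cost is $O(\alpha^2C_0\log q)$. \hfill$\blacksquare$

\end{document}
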